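# Spurious Solutions of Generalized Minty Variational-like Inequalities for Relaxed Preinvex Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oveisiha and Aghabagloo proved, under Conditions A and C, that solutions of the generalized Minty variational-like inequality are optimal when the objective is an epi-Lipschitz map between Asplund spaces that is relaxed $K$-invex with a positive constant. We measure the failure of this principle when invexity is replaced by preinvexity. Let the objective be locally epi-Lipschitz and relaxed $K$-preinvex with a positive constant, for a kernel satisfying Condition C. Then there are no non-optimal solutions on the line. They lie on countably many lines in the plane, form a nowhere dense set in $\mathbb R^n$, and form a meagre set in a separable Banach space. Real-valued examples with discontinuous kernels complement these bounds. The non-optimal solutions can include a half-line in the plane, any given nowhere dense set in $\mathbb R^n$ for $n\ge3$, and the complement of a Gauss null set in $\ell_2$. In every nonseparable Hilbert space, all points can solve the inequality while the minimizers form a hypersurface.

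*2020 Mathematics Subject Classification.* Primary 26B25; Secondary 49J40, 49J52, 49J53.

*Keywords.* Normal subdifferential, relaxed preinvexity, Condition C, set-valued optimization, Minty variational-like inequality.

## 1. Introduction

Minty's inequality [11] tests the optimality of a point by means of derivatives taken at other points. Variational-like versions, in which differences of points are replaced by a kernel $\eta$, were related to vector optimization by Al-Homidan and Ansari [1]. The limiting subdifferential was used for this purpose by Chen and Huang [6] and by Oveisiha and Zafarani [16]. Scalarized inequalities were treated in [2] and, for set-valued objectives, in [17].

Later, Oveisiha and Aghabagloo [15] added a quadratic perturbation, obtaining the problem (GMVLI), and introduced three classes of set-valued maps. Their Theorems 3.6 and 3.7 arrange these classes, under regularity assumptions, as follows:
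$$\text{relaxed $K$-invex}\ \Longrightarrow\ \text{relaxed $K$-preinvex}\ \Longrightarrow\ \text{weakly relaxed $K$-invex}.$$
The last property makes every scalarized solution a solution of (GMVLI) [15, Theorem 4.5]. The converse [15, Theorem 4.6] assumes the first property, with a positive constant, together with Conditions A and C. Thus the converse is left undecided for the middle class.

We call a solution of (GMVLI) *spurious* if it is not a scalarized solution. In this paper we bound the set of spurious solutions for locally epi-Lipschitz, relaxed $K$-preinvex maps with a positive constant, under Condition C, and we construct examples in which this set is large. The answer depends on the domain.

| Domain | The spurious set is always | It can contain |
|---|---|---|
| $\mathbb R$ | empty | |
| $\mathbb R^2$ | covered by countably many lines | a half-line |
| $\mathbb R^n$, $n\ge3$ | nowhere dense | any given nowhere dense set |
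| $\ell_2$ | meagre | the complement of a Gauss null set |
| nonseparable Hilbert space | | all points off a hypersurface of minimizers |

The bounds hold for set-valued maps. The examples are real-valued, solve the unperturbed inequality, and satisfy the hypotheses of [15, Theorem 4.6] with invexity replaced by both preinvexity and weak invexity.

The closest results in nonsmooth analysis are of two kinds. Lipschitz functions for which every point is Clarke critical are abundant; see Borwein and Wang [5] and Daniilidis and Flores [9]. Those constructions do not provide preinvexity, and on separable spaces Theorem 3.2 excludes such functions from our class when their Clarke subdifferential is everywhere the dual unit ball. In the other direction, Giles and Sciffer [10] showed that, on a separable Banach space, the Clarke and upper Dini derivatives of a locally Lipschitz function agree outside a meagre set. The real-valued case of our meagreness bound can be deduced from their theorem. We also borrow the idea of Moore's triod theorem [13], the transfinite method of partitioning space used by Conway and Croft [8], and the device of flattening a Lipschitz function before perturbing it, as in [5].

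Section 2 fixes the notation. Section 3 proves the upper bounds, Section 4 contains the constructions, and Section 5 gives conclusions.

## 2. Preliminaries

Let $X,Y$ be real Banach spaces. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, $B(x,r)$ for a closed ball, and $[x,y]$, $]x,y[$ for closed and open segments. Let $K\subset Y$ be a closed, convex, pointed cone with nonempty interior, and let $K^+$ be its positive polar cone.

For a map $F:X\rightrightarrows Y$ with nonempty values, put $\mathcal E_F(x)=F(x)+K$ and let $\operatorname{epi}F$ be the graph of $\mathcal E_F$. For $y^*\in K^+$, put
$$f_{y^*}(x)=\inf y^*(F(x)),\qquad M_{y^*}(x)=\{y\in F(x): y^*(y)=f_{y^*}(x)\}.$$
As in [15], the sets $M_{y^*}(x)$ are assumed nonempty. The map $F$ is *locally epi-Lipschitz* if each point has a neighborhood on which $\mathcal E_F(u)\subset\mathcal E_F(u')+\ell\|u-u'\|B_Y$ for some $\ell$.

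**Definition 2.1.** [3, 14] Let $(x,y)\in\operatorname{epi}F$. The *normal subdifferential* $\partial F(x,y)(y^*)$ consists of those $x^*\in X^*$ for which there are sequences $\varepsilon_k\downarrow0$, $(x_k,y_k)\to(x,y)$ in $\operatorname{epi}F$, and $(x_k^*,y_k^*)\to(x^*,y^*)$ in the weak\* topology, such that
$$\limsup_{\operatorname{epi}F\ni(u,w)\to(x_k,y_k)}\frac{\langle x_k^*,u-x_k\rangle-\langle y_k^*,w-y_k\rangle}{\|u-x_k\|+\|w-y_k\|}\le\varepsilon_k. \tag{1}$$

**Definition 2.2.** [15] Let $\eta:X\times X\to X$ and $\alpha\in\mathbb R$.

(i) $F$ is *relaxed $K$-preinvex* with constant $\alpha$ if there is $e\in\operatorname{int}K$ such that, for all $x,u\in X$ and $\lambda\in[0,1]$,
$$\lambda F(x)+(1-\lambda)F(u)-\alpha\lambda(1-\lambda)\|\eta(x,u)\|^2e\subset F(u+\lambda\eta(x,u))+K.$$

(ii) $F$ is *relaxed $K$-invex* with constant $\alpha$ if, for all $x,u\in X$, $y^*\in K^+\cap S_{Y^*}$ and $w\in M_{y^*}(u)$, every $\xi\in\partial F(u,w)(y^*)$ satisfies
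$$\langle\xi,\eta(x,u)\rangle\le f_{y^*}(x)-f_{y^*}(u)-\alpha\|\eta(x,u)\|^2.$$
With "some $\xi$" in place of "every $\xi$", it is *weakly relaxed $K$-invex*.

**Condition A.** $F(x)\subset F(u+\eta(x,u))+K$ for all $x,u\in X$.

**Condition C.** [12] For all $x,u\in X$ and $\lambda\in[0,1]$,
$$\eta(u,u+\lambda\eta(x,u))=-\lambda\eta(x,u),\qquad \eta(x,u+\lambda\eta(x,u))=(1-\lambda)\eta(x,u).$$

Taking $\lambda=1$ shows that relaxed $K$-preinvexity implies Condition A.

**Definition 2.3.** [15] A point $\bar x$ is a *scalarized solution* if it minimizes $f_{y^*}$ over $X$ for every $y^*\in K^+\cap S_{Y^*}$. It *solves* (GMVLI) if there is $c\in\mathbb R$ such that, for all $x\in X$ and $y^*\in K^+\cap S_{Y^*}$, some $y\in M_{y^*}(x)$ and $x^*\in\partial F(x,y)(y^*)$ satisfy
$$\langle x^*,\eta(\bar x,x)\rangle+c\|\eta(\bar x,x)\|^2\le0.$$
It *solves* (MVLI) if this holds with $c=0$.

We denote the set of spurious solutions of (GMVLI) by $\operatorname{Sp}$.

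A real function $f$ is identified with $F(x)=\{f(x)\}$, where $K=[0,\infty[$ and $e=1$. Then scalarized solutions are global minimizers, and $\partial F(x,f(x))(1)$ is the limiting subdifferential $\partial f(x)$. If $f$ is locally Lipschitz, its Clarke derivative
$$f^\circ(x;v)=\limsup_{u\to x,\ \lambda\downarrow0}\frac{f(u+\lambda v)-f(u)}{\lambda}$$
is upper semicontinuous in $x$ and satisfies $f^\circ(x;-v)=(-f)^\circ(x;v)$ [7, Proposition 2.1.1].

**Theorem 2.4.** [14, Theorem 3.57] *If $f$ is locally Lipschitz on an Asplund space, its Clarke subdifferential at $x$ is the weak\* closed convex hull of $\partial f(x)$. In particular, $\partial f(x)\ne\emptyset$ and*
$$f^\circ(x;v)=\sup\{\langle\xi,v\rangle:\xi\in\partial f(x)\}.$$

## 3. Relaxed $K$-Preinvex Maps and Spurious Solutions

Throughout this section we assume:

**(H)** $F$ is locally epi-Lipschitz and relaxed $K$-preinvex with constant $\alpha>0$, and $\eta$ satisfies Condition C.

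Suppose that $x_0$ is not a scalarized solution. Choose $y^*\in K^+\cap S_{Y^*}$, $z\in X$ and $p\in F(z)$ with $y^*(p)<f_{y^*}(x_0)$. There are an open ball $W\ni x_0$ and numbers $\ell,\delta>0$ such that $\mathcal E_F$, and hence $f_{y^*}$, is $\ell$-Lipschitz on $W$, and $f_{y^*}\ge y^*(p)+\delta$ on $W$. We call $W$, together with these data, a *descent ball*. Descent balls cover $\operatorname{Sp}$, and countably many suffice when $X$ is separable.

Fix a descent ball. Put $v(u)=\eta(z,u)$ and $\beta=\alpha y^*(e)>0$. For $u\in W$, $w\in\mathcal E_F(u)$ and $\lambda\in[0,1]$, preinvexity gives
$$\big(u+\lambda v(u),\ w+\lambda(p-w)-\alpha\lambda(1-\lambda)\|v(u)\|^2e\big)\in\operatorname{epi}F. \tag{2}$$
Taking $w\in M_{y^*}(u)$, we get
$$f_{y^*}(u+\lambda v(u))\le f_{y^*}(u)-\lambda\delta-\beta\lambda(1-\lambda)\|v(u)\|^2. \tag{3}$$
Letting $\lambda\downarrow0$ yields $\delta+\beta\|v(u)\|^2\le\ell\|v(u)\|$. Therefore
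$$\delta/\ell\le\|v(u)\|\le R:=\ell/\beta\qquad(u\in W). \tag{4}$$
Condition C gives, for $t\in[0,1]$,
$$\eta(u,u+tv(u))=-tv(u),\qquad v(u+tv(u))=(1-t)v(u). \tag{5}$$

Suppose that $\bar x\in W$ solves (GMVLI) with constant $c$, and put $\bar x_t=\bar x+tv(\bar x)$. By (4) and (5), for each $t\in\,]0,1]$ there are $w_t\in M_{y^*}(\bar x_t)$ and $\xi_t\in\partial F(\bar x_t,w_t)(y^*)$ with
$$\langle\xi_t,v(\bar x)\rangle\ge-|c|R^2t. \tag{6}$$

**Lemma 3.1.** *For each descent ball $W$ there is $L>0$ with the following property. Let $E\subset W$, $u\in W\cap\operatorname{int}\operatorname{cl}E$, $w\in M_{y^*}(u)$ and $x^*\in\partial F(u,w)(y^*)$. Then there are $u_k\in E$ with $u_k\to u$, and $x_k^*\in LB_{X^*}$ converging weak\* to $x^*$, such that*
$$\limsup_k\langle x_k^*,v(u_k)\rangle\le-\delta.$$

*Proof.* Take sequences as in Definition 2.1, with $(x_k,y_k)\to(u,w)$. We may assume that $x_k\in W\cap\operatorname{int}\operatorname{cl}E$.

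Choose $\rho>0$ with $e+\rho B_Y\subset K$. Testing (1) at the points $(x_k,y_k+\lambda(e+\rho b))$, $b\in B_Y$, gives
$$\rho\|y_k^*\|\le y_k^*(e)+\varepsilon_k(\|e\|+\rho).$$
For $h\in S_X$ and small $\lambda>0$, the set $\mathcal E_F(x_k+\lambda h)$ has a point within $\ell\lambda$ of $y_k$. Testing (1) there gives
$$\|x_k^*\|\le\ell\|y_k^*\|+\varepsilon_k(1+\ell).$$
Thus $(y_k^*)$ is bounded, and eventually $\|x_k^*\|\le L:=1+\ell\|e\|/\rho$.

For $0<\lambda_k\le1/k$, choose $u_k\in E$ and $w_k\in\mathcal E_F(u_k)$ with $\|u_k-x_k\|\le\lambda_k^2$ and $\|w_k-y_k\|\le\ell\lambda_k^2$. The point (2) associated with $(u_k,w_k,\lambda_k)$ lies within $C\lambda_k$ of $(x_k,y_k)$, where $C$ is independent of $k$ and of these choices. If $\lambda_k$ is small enough, the numerator in (1) at this point is at most $(\varepsilon_k+1/k)C\lambda_k$. Division by $\lambda_k$ gives
$$\langle x_k^*,v(u_k)\rangle\le y_k^*(p-w_k)-\alpha(1-\lambda_k)\|v(u_k)\|^2y_k^*(e)+o(1).$$
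Finally, $y_k^*(e)>0$ for large $k$, and $y_k^*(p-w_k)\to y^*(p-w)\le-\delta$. □

**Theorem 3.2.** *Assume* (H). *If $X$ is separable, then $\operatorname{Sp}$ is meagre. If $X$ is finite dimensional, then $\operatorname{Sp}$ is nowhere dense.*

*Proof.* Fix a descent ball $W$ and a set $V\subset X$ of diameter at most $\delta/(2L)$. We claim that
$$E=\{u\in\operatorname{Sp}\cap W:v(u)\in V\}$$
is nowhere dense. Otherwise, choose $\bar x\in E\cap\operatorname{int}\operatorname{cl}E$. For small $t>0$, Lemma 3.1 applies to $\bar x_t$ and $\xi_t$, and gives
$$\langle\xi_t,v(\bar x)\rangle=\lim_k\langle x_k^*,v(\bar x)\rangle\le-\delta+L\operatorname{diam}V\le-\delta/2.$$
This contradicts (6) as $t\downarrow0$.

If $X$ is separable, countably many sets $V$ cover $X$, and the first assertion follows. If $X$ is finite dimensional, finitely many cover $RB_X$, so $\operatorname{Sp}\cap W$ is nowhere dense by (4). Every point of $\operatorname{Sp}$ has such a neighborhood $W$, so $\operatorname{Sp}$ is nowhere dense. □

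**Theorem 3.3.** *Assume* (H). *If $\dim X=1$, then $\operatorname{Sp}=\emptyset$. If $\dim X=2$, then $\operatorname{Sp}$ is contained in a countable union of lines.*

*Proof.* Fix a descent ball $W$. The proof has two steps.

(i) *Each spurious solution produces a transversal direction.* Let $\bar x\in\operatorname{Sp}\cap W$ and $d=v(\bar x)$. Choose $t\in\,]0,1[$ so small that $q=\bar x_t\in W$ and $|c|R^3\ell t<\delta^2$. Apply Lemma 3.1 with $E=W$ and pass to a subsequence. We obtain $u_k\to q$ and $v(u_k)\to b\neq0$, with $\|b\|\le R$ and $\langle\xi_t,b\rangle\le-\delta$.

Suppose that $b=\mu d$. If $\mu>0$, then $\mu\le R\ell/\delta$ by (4), and (6) gives $\langle\xi_t,b\rangle>-\delta$, a contradiction. If $\mu<0$, then for small $\lambda>0$ we have $q+\lambda b=\bar x_s$ with $0<s<t$. Passing to the limit in (3) at $u_k$ gives $f_{y^*}(\bar x_s)<f_{y^*}(q)$. But $v(\bar x_s)=(1-s)d$, so (3) at $\bar x_s$ gives the opposite strict inequality.

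Thus $b$ and $d$ are linearly independent. This settles dimension one.

(ii) *Counting in the plane.* Call $]\bar x,\bar x+d[$ the *bar* and $]q,q+b[$ the *stem* associated with $\bar x$. Say that two open segments *cross* if they meet and are not parallel. By the second identity in (5), no two of the segments $]u,u+v(u)[$, $u\in W$, cross. Stems are limits of these segments, and crossing in the plane persists under small changes of the endpoints. Hence no bar crosses a bar or a stem.

Suppose that the bars lie on uncountably many lines. Then, for some $\tau>0$, uncountably many triples $(q,d,b)$ have distinct lines $q+\mathbb Rd$ and bars containing $]q-\tau d,q+\tau d[$. One of these triples, $(q,d,b)$, is the limit of a sequence $(q_j,d_j,b_j)$ of the others. Choose affine coordinates in which $q=0$, $d=(1,0)$ and $b=(0,1)$.

For large $j$, the $j$th bar meets the vertical axis at a point $(0,h_j)$, with $h_j\to0$. If $h_j>0$, it crosses the limit stem, and if $h_j=0$, it crosses the limit bar. So $h_j<0$. The part of the $j$th bar between $(0,h_j)$ and $q_j$ is close to the origin and cannot meet the limit bar. Therefore $q_j$ lies strictly below the horizontal axis. Since $q_j\to0$ and $b_j\to(0,1)$, the $j$th stem crosses the limit bar for large $j$, a contradiction.

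Thus $\operatorname{Sp}\cap W$ lies on countably many lines. Since countably many descent balls cover $\operatorname{Sp}$, the proof is complete. □

**Remark 3.4.** If $\eta$ is continuous in its second argument, Lemma 3.1 gives $(1-t)\langle\xi_t,v(\bar x)\rangle\le-\delta$ for small $t$, contrary to (6). Then $\operatorname{Sp}=\emptyset$. The kernels below are therefore necessarily discontinuous. No continuity of the kernel is assumed in [15, Theorem 4.6], and both examples in [15] have discontinuous kernels.

## 4. (GMVLI) with Large Sets of Spurious Solutions

In this section $X$ is a Hilbert space and the objectives are real-valued. All kernels come from the following construction.

**Definition 4.1.** A *ruling* of a locally Lipschitz function $f:X\to\mathbb R$ is a partition of $X$ into convex subsets of lines, called *leaves*, such that $f-\frac12\|\cdot\|^2$ is convex on each leaf and each leaf contains a global minimizer of $f$. Let $\omega(u)$ be the unique minimizer on the leaf of $u$. The *kernel of the ruling* is
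$$\eta(x,u)=\begin{cases}x-u&\text{if $x$ and $u$ lie on the same leaf},\\ \omega(u)-u&\text{otherwise}.\end{cases}$$

Whenever a ruling is given, the inequalities refer to its kernel.

**Lemma 4.2.** *Let $f$ have a ruling. Then* (H) *holds with $\alpha=1/2$, Condition A holds, and $f$ is weakly relaxed invex with constant $1/4$. A point $\bar x$ solves* (MVLI) *if it is a minimizer, or if*
$$f^\circ(x;\omega(\bar x)-\bar x)>0\qquad\text{for all }x\in\,]\bar x,\omega(\bar x)[. \tag{7}$$

*Proof.* The point $u_\lambda=u+\lambda\eta(x,u)$ lies on the leaf of $u$. Thus $\eta(u,u_\lambda)=u-u_\lambda$ and $u_\lambda+\eta(x,u_\lambda)=u+\eta(x,u)$, which is Condition C. Also $f(u+\eta(x,u))\le f(x)$, which is Condition A. Together with strong convexity on the leaf, this gives relaxed preinvexity with constant $1/2$.

By Theorem 2.4,
$$\begin{aligned}\inf_{\xi\in\partial f(u)}\langle\xi,\eta(x,u)\rangle&=-f^\circ(u;-\eta(x,u))\le\liminf_{\lambda\downarrow0}\frac{f(u_\lambda)-f(u)}\lambda\\&\le f(x)-f(u)-\tfrac12\|\eta(x,u)\|^2.\end{aligned} \tag{8}$$
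This implies weak relaxed invexity with constant $1/4$.

For the last assertion, we need for each $x$ some $\xi\in\partial f(x)$ with $\langle\xi,\eta(\bar x,x)\rangle\le0$. If $x$ is a minimizer, take $\xi=0$. If $x=\bar x$, take any $\xi$. If $x$ lies strictly between $\bar x$ and $\omega(\bar x)$, use (7) and Theorem 2.4. In every other case, $\eta(\bar x,x)$ is a positive multiple of $\omega(x)-x=\eta(\omega(x),x)$, and (8) for the pair $(\omega(x),x)$ provides $\xi$. □

The next lemma produces large gradients while preserving strong convexity in a narrow cone of directions.

**Lemma 4.3.** *Let $D\subset\mathbb R^n$ be a closed ball, $u$ a unit vector, $Q$ the orthogonal projection onto $u^\perp$, and $M>0$. There is a smooth function $\varphi\ge0$, supported in $\operatorname{int}D$, such that:*

(i) $\|\nabla\varphi\|\le M+1$;

(ii) $|\nabla^2\varphi(x)(u',u')|\le1$ *for all $x$ and all unit vectors $u'$ in some neighborhood of $u$;*

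(iii) $\max_D\langle\nabla\varphi,v\rangle\ge M\|Qv\|$ *for every $v\in\mathbb R^n$.*

*Proof.* Assume that $D$ is centered at $0$. Take a smooth function $\chi$, supported in $\operatorname{int}D$, with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$\varphi(x)=\epsilon\chi(x)\big(1-\cos(M\|Qx\|/\epsilon)\big).$$
The last factor is smooth and is constant in the direction $u$. For small $\epsilon>0$ we therefore have (i) and $|\nabla^2\varphi(u,u)|\le1/2$. The Hessian is bounded, so (ii) follows. If $Qv\ne0$ and $\epsilon$ is small, the gradient at $\frac{\pi\epsilon}{2M}\frac{Qv}{\|Qv\|}$ equals $M\frac{Qv}{\|Qv\|}$. This gives (iii), which is trivial when $Qv=0$. □

**Example 4.4.** On $\mathbb R^2$, let $f_0(s,t)=(\min\{s+t,0\})^2$. Consider the disjoint discs
$$D_{ij}=B\big((-i2^{-j},2^{-j}),2^{-j-2}\big)\subset\{t>0,\ s+t<0\},\qquad i\ge2,\ j\ge1.$$
Apply Lemma 4.3 to each disc, with $u=(0,1)$ and $M=1+\max_{D_{ij}}\|\nabla f_0\|$, and put $f=f_0+\sum\varphi_{ij}$. This function is locally Lipschitz, and its minimizers form the half-plane $s+t\ge0$.

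The half-lines $]-\infty,-t]\times\{t\}$ for $t\le0$, the segments $\{s\}\times\,]0,-s]$ for $s<0$, and the remaining singletons form a ruling. Each disc contains a point where $\partial f/\partial s\ge1$. Hence $f^\circ((s,0);(1,0))\ge1$ for $s<0$. By Lemma 4.2, the half-line $]-\infty,0[\,\times\{0\}$ consists of spurious solutions.

From dimension three on, segments have room to avoid one another, and Theorem 3.2 becomes exact.

**Theorem 4.5.** *Let $n\ge3$ and let $A\subset X=\mathbb R^n$ be nowhere dense. There is a locally Lipschitz function with a ruling such that every point of $A$ solves* (MVLI), *while the minimizers form a closed ball disjoint from $A$.*

*Consequently, for $n\ge3$, a subset of $\mathbb R^n$ is contained in the spurious set of some problem satisfying* (H) *if and only if it is nowhere dense.*

*Proof.* The second assertion follows from the first, Lemma 4.2 and Theorem 3.2.

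The transformation $f\mapsto\kappa^2f((\cdot-x_0)/\kappa)$, $\kappa>0$, carries rulings to rulings. So we may assume that $A$ is nonempty, closed and disjoint from $B_X$. Let $\Sigma=\operatorname{int}B_X$, and let $\Sigma^1,\dots,\Sigma^4$ be the open balls of radius $1/12$ centered at $\pm e_1/2$ and $\pm e_2/2$. Write $|\cdot|$ for Lebesgue measure and $Z(y)=\{\sigma:(y,\sigma)\in Z\}$ for the sections of a set $Z\subset X\times\Sigma$.

For fixed $p\in X$ and $\rho>0$, we have
$$\lim_{r\downarrow0}\ \sup_{\|y-p\|\ge\rho}\big|\{\sigma\in\Sigma:[y,\sigma]\cap B(p,r)\ne\emptyset\}\big|=0. \tag{9}$$
Indeed, let $r\le\rho/2$ and $q\in[y,\sigma]\cap B(p,r)$. Then $\sigma=y+\tau(q-y)$, where
$$\tau=1+\frac{\|\sigma-q\|}{\|q-y\|}\le\tau_0:=1+\frac{2(1+\|p\|+\rho)}{\rho}.$$
Thus $\sigma$ lies within $\tau_0r$ of the line through $y$ and $p$, which proves (9).

The construction has four steps.

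(i) *The function.* Fix a countable base of nonempty open subsets of $X\setminus B_X$. Enumerate as $(U_k,\Sigma_k)$, $k\ge1$, all pairs consisting of a basic set and one of $\Sigma^1,\dots,\Sigma^4$.

At stage $k$ we choose a closed ball $B_k$, a function $\varphi_k$, a number $\theta_k>0$, and a relatively closed set $Z_k\subset X\times\Sigma$ such that
$$|Z_k(y)|\le\epsilon_k:=2^{-k-1}|\Sigma|\min\big(\{12^{-n}\}\cup\{\theta_j^n:j<k\}\big)\qquad(y\in X). \tag{10}$$
If $U_k$ is covered by the earlier balls, we skip the stage and omit its index from now on.

Otherwise, since $A$ is nowhere dense, we can choose $p_k\in U_k$ outside $A$ and the earlier balls. By (10), there is $\sigma_k\in\Sigma_k$ with $(p_k,\sigma_k)\notin\bigcup_{j<k}Z_j$. Put $\delta_k=\frac12\operatorname{dist}(p_k,A)$. Choose $0<R_k\le\min\{1,\delta_k/2\}$ so small that $B_k=B(p_k,R_k)$ lies in $U_k$, misses the earlier balls, and satisfies
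$$B_k\times B(\sigma_k,2R_k)\subset(X\times\Sigma)\setminus\bigcup_{j<k}Z_j. \tag{11}$$
By (9), we can also require that all sections of
$$Z_k'=\{(y,\sigma):\|y-p_k\|\ge\delta_k,\ [y,\sigma]\cap B_k\ne\emptyset\}$$
have measure at most $\epsilon_k/2$. Next choose a concentric closed ball $D_k\subset\operatorname{int}B_k$ so small that the same bound holds for
$$Z_k''=\{(y,\sigma):\|y-p_k\|\ge R_k,\ [y,\sigma]\cap D_k\ne\emptyset\}.$$
The set $Z_k=Z_k'\cup Z_k''$ is relatively closed and satisfies (10).

Let $\varphi_k$ be given by Lemma 4.3 for the ball $D_k$, the direction of $\sigma_k-p_k$, and $M_k=24(\|p_k\|+1)^2$. Choose $0<\theta_k\le R_k$ so that Lemma 4.3(ii) holds for the direction of every vector in $B(\sigma_k-p_k,\theta_k)$. This completes stage $k$.

Define
$$f(x)=\max\{\|x\|^2-1,0\}+\sum_k\varphi_k(x).$$
The supports are disjoint, so the sum equals $\sup_k\varphi_k$. The constants $M_k$ are bounded for the supports meeting a given bounded set. Hence $f$ is locally Lipschitz. Its set of minimizers is $B_X$.

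(ii) *Admissible segments.* For $y\notin B_X$, put
$$G(y)=\begin{cases}B(\sigma_k+y-p_k,\theta_k)\setminus\bigcup_{j>k}Z_j(y)&\text{if }y\in B_k,\\ \Sigma\setminus\bigcup_jZ_j(y)&\text{if $y$ lies in no }B_k.\end{cases}$$
By (10) and (11), $G(y)$ is a Borel subset of $\Sigma$ of positive measure, and
$$(y,\sigma)\notin Z_j\qquad\text{whenever }\sigma\in G(y)\text{ and }y\notin B_j. \tag{12}$$
For $\sigma\in G(y)$, call $I=[y,\sigma]\setminus\Sigma$ an *admissible segment*. It has the form $[y,y']$, where $y'$ is its only point in $B_X$.

By (12), $I$ can meet $D_k$ only if $y\in B_k$. In that case $\sigma-y\in B(\sigma_k-p_k,\theta_k)$. The second derivative of $f$ along $I$, with respect to arc length, is therefore at least $2-1=1$. So $f-\frac12\|\cdot\|^2$ is convex on $I$.

Moreover,
$$[a,y']\cap B_j=\emptyset\qquad\text{for all }a\in A\cap I\text{ and all }j. \tag{13}$$
Indeed, a point $x$ of this intersection would give
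$$\|y-p_j\|\ge\|y-x\|-R_j\ge\|a-x\|-R_j\ge2\delta_j-2R_j\ge\delta_j.$$
Then $y\notin B_j$ and $(y,\sigma)\in Z_j'$, contrary to (12).

(iii) *The ruling.* Let $\mathfrak c$ be the cardinality of the continuum. A Borel set $G\subset\mathbb R^n$ of positive measure cannot be covered by fewer than $\mathfrak c$ hyperplanes. Indeed, by Fubini's theorem, some translate of the curve $t\mapsto(t,t^2,\dots,t^n)$ lies in $G$ for a set of parameters of positive measure, and hence for $\mathfrak c$ parameters. Each hyperplane contains at most $n$ points of that translate.

Well-order $X\setminus B_X$ so that each point has fewer than $\mathfrak c$ predecessors. We select disjoint admissible segments recursively. If the current point $y$ lies on a selected segment, do nothing. Otherwise, for each selected segment $J$, choose a hyperplane containing $J\cup\{y\}$. This is possible because $n\ge3$. Take $\sigma\in G(y)$ outside all these hyperplanes. The segment $[y,\sigma]$ meets each of them only at $y$, so it misses every $J$. Select $[y,\sigma]\setminus\Sigma$.

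The selected segments cover $X\setminus B_X$. Together with the remaining singletons of $B_X$, they form a ruling of $f$.

(iv) *The Minty inequality.* Let $\bar x\in A$ and $x\in\,]\bar x,\omega(\bar x)[$, and let $v$ be the unit vector in the direction of $\omega(\bar x)-\bar x$. Then $x\notin B_X$ and, by (13), $x$ lies in no $B_j$.

Choose a unit vector $\nu\in\operatorname{span}\{e_1,e_2\}$ orthogonal to $v$. One of its two coordinates has modulus at least $1/\sqrt2$, while $\langle\nu,\cdot\rangle$ is constant on $x+\mathbb Rv$. Hence one of the points $\pm e_1/2,\pm e_2/2$ is at distance at least $1/(2\sqrt2)$ from this line. The corresponding ball $\Sigma^i$ is at distance greater than $1/4$ from it.

Let $U$ be a basic neighborhood of $x$ of diameter less than $1/8$. The stage $k$ with $(U_k,\Sigma_k)=(U,\Sigma^i)$ was not skipped, and $\operatorname{dist}(\sigma_k,p_k+\mathbb Rv)\ge1/8$. So the sine of the angle between $v$ and $\sigma_k-p_k$ is at least $1/(8(\|p_k\|+1))$. By Lemma 4.3(iii), at some point of $D_k\subset U$ we have
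$$\langle\nabla f,v\rangle\ge3(\|p_k\|+1)-2(\|p_k\|+1)\ge1.$$
Since $U$ can be arbitrarily small, $f^\circ(x;v)\ge1$. Lemma 4.2 now shows that $\bar x$ solves (MVLI). □

In particular, for $n\ge3$ the complement of $\operatorname{Sp}$ in $\mathbb R^n$ can have arbitrarily small Lebesgue measure. Step (iii) uses the axiom of choice and gives no measurability of the kernel. The next construction is more explicit and also works in infinite dimensions.

**Lemma 4.6.** *Let $H$ be a Hilbert space, $h:H\to\mathbb R$ a locally Lipschitz function, and $d:H\to B_H$ a map. Suppose that $h$ and $d$ are constant on $x+\mathbb Rd(x)$ for every $x\in H$. Then the lines $(t,x)+\mathbb R(1,d(x))$ form a ruling of*
$$f(t,x)=(h(x)-t)^2$$
*on $\mathbb R\times H$. The point $(t,x)$ solves* (MVLI) *whenever $h^\circ(x';d(x))>1$ for all $x'\in x+\mathbb Rd(x)$.*

*Proof.* The constancy of $d$ shows that the lines form a partition. Put $\psi(t,x)=h(x)-t$. Then
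$$f\big((t,x)+\lambda(1,d(x))\big)=(\psi(t,x)-\lambda)^2.$$
This function of $\lambda$ attains the value $0$, and its second derivative is $2\ge\|(1,d(x))\|^2$. So we have a ruling.

At a point $(t',x')$ of this leaf where $\psi\ne0$, the minimizer on the leaf lies in the direction $v=\operatorname{sgn}(\psi)(1,d(x))$. Using $(-\psi)^\circ(\cdot\,;-w)=\psi^\circ(\cdot\,;w)$, we obtain for either sign
$$f^\circ((t',x');v)=2|\psi(t',x')|\big(h^\circ(x';d(x))-1\big).$$
Now apply Lemma 4.2. □

**Example 4.7.** Let $C\subset\mathbb R$ be closed, nowhere dense and of positive measure. Choose disjoint closed discs in $\mathbb R\times(\mathbb R\setminus C)$ so that every open set meeting $\mathbb R\times C$ contains one of them. Let $O$ be the union of their interiors, and let $h=2\operatorname{dist}(\cdot,\mathbb R^2\setminus O)$. Put $d=(1,0)$ on $\mathbb R\times C$ and $d=0$ elsewhere.

On $\mathbb R\times C$ we have $h=0$ and $h^\circ(\cdot\,;d)=2$. Lemma 4.6 gives a problem on $\mathbb R^3$ with
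$$\operatorname{Sp}\supset(\mathbb R\setminus\{0\})\times\mathbb R\times C.$$
The map $\omega(t,x)=(t,x)+(h(x)-t)(1,d(x))$ is Borel, and its fibers are the leaves. Thus a spurious set of infinite measure occurs with a Borel kernel.

For infinite dimensions we need oscillation near every point. Let $\Gamma$ be an infinite set, and give $c_0(\Gamma)\times c_0(\Gamma)$ the supremum norm. For $m\ge1$ put $r_m=4^{-m^2}$, and let $G_m$ be the set of finitely supported pairs $(a,b)$ with all coordinates in $r_m\mathbb Z$.

**Lemma 4.8.** *There is a $2$-Lipschitz function $g$ on $c_0(\Gamma)\times c_0(\Gamma)$ such that*
$$g(a,b)=g(a',b)\quad\text{whenever }a_\gamma=a'_\gamma\text{ for all $\gamma$ with }b_\gamma\ne0, \tag{14}$$
*and, for all $m\ge1$, $(a,b)\in G_m$ and $\gamma\in\Gamma$,*
$$g(a+r_{m+1}e_\gamma,\ b+r_{m+1}e_\gamma)-g(a,\ b+r_{m+1}e_\gamma)=r_{m+1}. \tag{15}$$

*Proof.* Put $s_m=2r_{m+1}$ and $[\tau]_m=\operatorname{dist}(\tau,r_m\mathbb Z)$. Consider the continuous real function which equals $jr_m$ on $[jr_m-s_m,jr_m+s_m]$ for each $j\in\mathbb Z$ and is affine between these intervals. Let $P_m$ apply this function to every coordinate of $(a,b)$. Then $P_m$ is $(1-16^{-m})^{-1}$-Lipschitz and moves points by at most $s_m$.

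Define
$$\Delta_m(a,b)=\sup_\gamma\min\big\{|b_\gamma|,\max\{[a_\gamma]_m,[b_\gamma]_m\}\big\},$$
$$\phi_m(a,b)=\min\Big\{\sup_\gamma\min\{[a_\gamma]_m,[b_\gamma]_m\},\ \max\{s_m-\Delta_m(a,b),0\}\Big\}.$$
Both functions are $1$-Lipschitz and satisfy (14), and $0\le\phi_m\le s_m$. Set
$$g_0=0,\qquad g_m=g_{m-1}\circ P_m+\phi_m.$$
Since $P_m$ preserves zero coordinates, every $g_m$ satisfies (14).

The function $g_{m-1}\circ P_m$ is locally constant on $O_m=\{\Delta_m<s_m\}$. To see this, let $(a',b')$ be at distance less than $s_m-\Delta_m(a,b)$ from $(a,b)\in O_m$. For each $\gamma$, either $P_m$ sends both $b_\gamma$ and $b_\gamma'$ to $0$, or it sends $(a_\gamma,b_\gamma)$ and $(a'_\gamma,b'_\gamma)$ to the same pair. By (14), the two values of $g_{m-1}\circ P_m$ agree.

Outside $O_m$, the function $\phi_m$ takes its minimum value $0$. Hence, along any line, at almost every point one of the two summands of $g_m$ has derivative zero. It follows that
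$$\operatorname{Lip}g_m\le\max\{(1-16^{-m})^{-1}\operatorname{Lip}g_{m-1},\,1\}.$$
By induction, $\operatorname{Lip}g_m\le\prod_{j\le m}(1-16^{-j})^{-1}<2$. Therefore $|g_m-g_{m-1}|\le3s_m$, and $(g_m)$ converges uniformly to a $2$-Lipschitz function $g$ satisfying (14).

On $G_j$, the map $P_j$ is the identity and $\phi_j=0$. The sets $G_j$ increase, so $g=g_m$ on $G_{m+1}$. Both points in (15) belong to $G_{m+1}$, and $P_m$ sends both to $(a,b)$. The values of $\phi_m$ at these points are $r_{m+1}$ and $0$, respectively. This proves (15). □

Recall that a subset of a separable Hilbert space is *Gauss null* if it lies in a Borel set that is null for every nondegenerate Gaussian measure.

**Theorem 4.9.** *On every infinite dimensional Hilbert space $X$ there is a locally Lipschitz function with a ruling, whose minimizers form the graph of a locally Lipschitz function over a closed hyperplane, and which has the following property.*

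(i) *If $X$ is nonseparable, every point of $X$ solves* (MVLI).

(ii) *If $X$ is separable, every point outside a Gauss null set solves* (MVLI) *and is not a minimizer.*

*Proof.* Write $X=\mathbb R\times H$, where $H=\mathbb R\times\ell_2(\Gamma)\times\ell_2(\Gamma)$ has points $x=(s,a,b)$.

If $\Gamma$ is uncountable, put $\rho_\gamma\equiv1$ for all $\gamma$. If $\Gamma$ is countable, choose nonempty closed nowhere dense sets $C_\gamma\subset\mathbb R$ such that $N=\mathbb R\setminus\bigcup_\gamma C_\gamma$ is Lebesgue null, and put $\rho_\gamma(s)=\min\{1,\operatorname{dist}(s,C_\gamma)\}$. Define
$$h(s,a,b)=2g(a,\rho(s)b),\qquad\text{where }\rho(s)b=(\rho_\gamma(s)b_\gamma)_\gamma.$$
This function is Lipschitz on bounded sets.

We claim that
$$h^\circ(x;(0,e_\gamma,0))\ge2\qquad\text{for all }x\in H,\ \gamma\in\Gamma. \tag{16}$$
The points for which $a,b$ are finitely supported and all coordinates of $\rho(s)$ are positive are dense; in the countable case this follows from Baire's theorem. By upper semicontinuity it suffices to consider such a point. Let $J\subset\Gamma$ be a finite set containing $\gamma$ and both supports. Choose $(a^m,b^m)\in G_m$, supported in $J$, converging to $(a,\rho(s)b)$. Then
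$$x_m=\big(s,\ a^m,\ \rho(s)^{-1}(b^m+r_{m+1}e_\gamma)\big)\longrightarrow x,$$
and (15) gives $h(x_m+r_{m+1}(0,e_\gamma,0))-h(x_m)=2r_{m+1}$. This proves (16).

Well-order $\Gamma$. Put $d(x)=(0,e_\gamma,0)$, where $\gamma$ is the first index with $\rho_\gamma(s)b_\gamma=0$, and put $d(x)=0$ if there is no such index. The map $d$ does not depend on $a$. By (14), $h$ is constant on $x+\mathbb Rd(x)$. Thus Lemma 4.6 applies to $f(t,x)=(h(x)-t)^2$, whose minimizers form the graph of $h$. By (16), the point $(t,x)$ solves (MVLI) whenever $d(x)\ne0$.

If $\Gamma$ is uncountable, every $b\in\ell_2(\Gamma)$ has a zero coordinate. This proves (i).

If $\Gamma$ is countable, then $d(x)\ne0$ whenever $s\notin N$. Let $\mu$ be a nondegenerate Gaussian measure on $X$. The coordinate $s$ has an absolutely continuous law, so $\mu\{s\in N\}=0$.

It remains to show that the graph of $h$ is $\mu$-null. Let $\Phi$ be the part of the graph above a closed ball, on which $h$ is $L$-Lipschitz. The Cameron–Martin space of $\mu$ is dense, and translations by its elements preserve null sets [4]. Choose an element $(t_0,x_0)$ of this space with $|t_0|>L\|x_0\|$. The sets $\Phi+\lambda(t_0,x_0)$, $\lambda\in\mathbb R$, are pairwise disjoint, so they cannot all have positive measure. Hence $\mu(\Phi)=0$. Countably many such sets $\Phi$ cover the graph, which proves (ii). □

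**Remark 4.10.** For uncountable $\Gamma$, the function $h$ above is globally Lipschitz. At every point $x$, its directional derivative along $d(x)$ is $0$, whereas $h^\circ(x;d(x))\ge2$. Thus the conclusion of the Giles–Sciffer theorem [10] can fail at every point of any nonseparable Hilbert space.

## 5. Conclusions

In Theorem 4.6 of [15], with the whole space as feasible set, relaxed $K$-invexity can be replaced by relaxed $K$-preinvexity on the real line, but in no Hilbert space of higher dimension. This failure persists for real-valued objectives and without the quadratic perturbation. Under (H), a solution of (GMVLI) is still optimal outside countably many lines in the plane, outside a nowhere dense set in finite dimensions, and outside a meagre set in separable spaces. For $3\le n<\infty$, the possible subsets of spurious sets are exactly the nowhere dense sets. In a nonseparable Hilbert space the inequality may exclude no point at all. We have not characterized the possible subsets exactly in the plane or in $\ell_2$.
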